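\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb,booktabs}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dK}{d_{\mathrm{K}}}

\title{Bounds on the Generalization Error in Active Learning\\ with Adaptive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical risk minimization principle of Menden, Saleh and Iske bounds the true risk in active learning by the empirical risk, an integral probability metric and a Rademacher complexity. It assumes that the queries are i.i.d. We remove this assumption. Our bounds hold for every query algorithm, however it uses the labels it has seen, and they involve neither importance weights nor sequential complexities. For the total variation metric, the coefficient of the expected Rademacher complexity rises from $2$ to $1/(1-e^{-1/2})\approx 2.54$, and this constant is optimal. For the Kantorovich metric, adaptivity costs a universal constant factor. For general metrics we obtain a bound in terms of the $m$ queried points at the cost of a factor $\log m/\log\log m$, whose order is optimal. We also correct a hypothesis of the i.i.d.\ principle.
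\end{abstract}

\section{Introduction}

An empirical risk minimization (ERM) principle bounds the true risk of all hypotheses at once by quantities that a learner can control. In active learning (AL) the learner also decides which points are labeled, so the principle has to account for the bias of this choice. A common approach is to add a term that measures how representative the queries are. Wang and Ye~\cite{WY} used the maximum mean discrepancy for this purpose, and Shui et al.~\cite{Shui} used the Wasserstein distance. Menden, Saleh and Iske~\cite[Theorem~2]{MSI} formulated the principle for a general integral probability metric (IPM) $d_\F$:
\begin{equation}\label{eq:iid}
R(h)\le \hat R(h)+d_\F(P_X,P_Q)+2\Rad(\ell\circ\HH\circ D_m)+c\sqrt{\frac{2\log(4/\delta)}{m}} .
\end{equation}
This bound has since been used to interpret entire runs of AL algorithms~\cite{MNG}. It assumes, however, that the $m$ queries are drawn independently from one fixed distribution $P_Q$. This excludes algorithms that choose a query in the light of earlier labels. Such algorithms can steer their queries so that some hypothesis fits the label noise.

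Earlier work handles adaptivity in several ways. Importance weighting~\cite{BDL,FGR,FF} changes the empirical risk and requires positive query probabilities. The discrepancy bounds of~\cite{VKL,dM} assume a deterministic labeling function. The bounds of~\cite{RB} concern adaptive modifications of an initial sample, under conditions on the algorithm. General dependent data can be treated with sequential complexities~\cite{RST,KM}, but the worst-case versions of these do not decay even for thresholds on the line. Closest to our work is smoothed online learning~\cite{HRS,BDGR,BP,BSR}. It recovers classical complexity measures, with additional factors, by constraining the distribution of \emph{each} query. Representativeness, in contrast, is a property of the queries taken \emph{together}.

We show that this aggregate property suffices. Let $\bar Q$ be the average of the conditional distributions of the queries along the realized run, and let $\hat Q$ be the empirical distribution of the queried points. Put
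\[
\kappa:=\frac{1}{1-e^{-1/2}}=2.541\ldots,\qquad \Lambda_m:=\frac{\log m}{\log\log m}.
\]
Up to a confidence term of order $m^{-1/2}$, we prove for every query algorithm that $R(h)-\hat R(h)$ is bounded by
\begin{align*}
&\tfrac12\dTV(P_X,\bar Q)+\kappa\Rad_m(P_X) &&\text{(Theorem~\ref{thm:TV})},\\
&5(1+L)\,\dK(P_X,\bar Q)+4\kappa\Rad_m(P_X) &&\text{(Theorem~\ref{thm:K})},\\
&d_\F(P_X,\hat Q)+C\Lambda_m\bigl(d_\HH(P_X,\hat Q)+\Rad(\HH\circ D_m)\bigr) &&\text{(Theorem~\ref{thm:gen})}.
\end{align*}
Here $\Rad_m(P_X)$ is the Rademacher complexity of \emph{passive} learning, $L$ measures the regularity of the labels, and $d_\HH$ is an IPM generated by differences of hypotheses. The first bound needs only a bounded loss. The other two need regularity of the loss and the labels, but place no condition on the algorithm. The constants $\frac12$ and $\kappa$ in the first bound and the order of $\Lambda_m$ in the third cannot be improved.

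\textbf{Organization.} Section~\ref{sec:prelim} reviews the i.i.d.\ principle, defines query algorithms and develops our tools. Section~\ref{sec:bounds} proves the three bounds, and Section~\ref{sec:settings} applies them to regression and classification. Appendix~\ref{app:opt} proves the optimality statements.

\section*{Notation}
Let $\X\subseteq\mathbb R^n$ and $\Y\subseteq\mathbb R$ be Borel sets. The input has distribution $P_X$, and the label at $x\in\X$ has distribution $P_{Y|x}$, where $x\mapsto P_{Y|x}$ is a Markov kernel. For a finite measure $\mu$ on $\X$ we write $\mu g:=\int g\,d\mu$, and $\mu P_{Y|X}$ denotes the measure $\mu(dx)P_{Y|x}(dy)$.

The class $\HH$ consists of measurable functions $h:\X\to\VV$, where $\VV\subset\mathbb R$ is a bounded Borel set. To avoid questions of measurability we take $\HH$ countable. By dominated convergence, the bounds extend to pointwise limits of the loss functions. The loss $\ell:\Y\times\VV\to[0,1]$ is measurable, and we set
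\[
f_h(x,y):=\ell(y,h(x)),\qquad \ell_h^y:=f_h(\cdot,y),\qquad g_h(x):=\int f_h(x,y)\,P_{Y|x}(dy).
\]
The true risk is $R(h):=P_Xg_h$. For a sample $D_m=(Z_1,\dots,Z_m)$ with $Z_t=(X_t,Y_t)$, the empirical risk is $\hat R(h):=\frac1m\sum_t f_h(Z_t)$. With independent uniform signs $\sigma_t$,
\[
\Rad(\ell\circ\HH\circ D_m):=\E_\sigma\sup_{h}\frac1m\sum_{t=1}^m\sigma_tf_h(Z_t),\qquad
\Rad(\HH\circ D_m):=\E_\sigma\sup_{h}\frac1m\sum_{t=1}^m\sigma_th(X_t).
\]
For a distribution $\mu$ on $\X$, $\Rad_m(\mu)$ is the expectation of the first quantity over an i.i.d.\ sample of size $m$ from $\mu P_{Y|X}$. Throughout, $\delta\in(0,1)$, and $C$ denotes a universal constant whose value may change.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[IPM and maximal generator~\cite{Mul}]
A \emph{generator} is a class $\F$ of bounded measurable functions on $\X$. Its IPM is $d_\F(P,Q):=\sup_{f\in\F}|Pf-Qf|$. Its \emph{maximal generator} $\mathcal R_\F$ consists of all bounded measurable $g$ such that $|Pg-Qg|\le d_\F(P,Q)$ for all distributions $P,Q$.
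\end{definition}

We use three instances.
\begin{itemize}
\item[(1)] The \emph{total variation metric} $\dTV$ is generated by the functions with $\|f\|_\infty\le1$. With this normalization, which is that of~\cite{MSI}, the measure $P-P\wedge Q$ has mass $\frac12\dTV(P,Q)$.
\item[(2)] The \emph{Kantorovich metric} $\dK$ is generated by the bounded $1$-Lipschitz functions.
\item[(3)] The \emph{discrepancy} $d_\HH$ is generated by the functions $|h-h'-s|$ with $h,h'\in\HH$ and $s\in\mathbb R$. It is the discrepancy distance of~\cite{MMR} for the absolute loss, with constant shifts allowed.
\end{itemize}

The i.i.d.\ principle holds in the following form. As in~\cite{WY}, the hypothesis is placed on $g_h$.

\begin{theorem}[I.i.d.\ queries]\label{thm:iid}
Let $g_h\in\mathcal R_\F$ for all $h\in\HH$, and let $D_m$ be i.i.d.\ from $P_QP_{Y|X}$. With probability at least $1-\delta$, inequality~\eqref{eq:iid} holds with $c=4$ for all $h\in\HH$.
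\end{theorem}
\begin{proof}
Bound $P_Qg_h$ by \cite[Theorem~26.5]{SSBD} and use $R(h)\le P_Qg_h+d_\F(P_X,P_Q)$.
\end{proof}

In~\cite{MSI} the hypothesis is instead that $\ell_h^y\in\F$ for all $y$ and $h$. The proof there treats $g_h$ as a mixture of the functions $\ell_h^y$, but the mixing measure $P_{Y|x}$ depends on $x$. This is harmless for $\dTV$, because $0\le g_h\le1$. For $\dK$ some condition on the labels is necessary.

\begin{example}\label{ex}
Let $\X=\{0,\varepsilon\}$ with $0<\varepsilon<1$, let $P_X$ be uniform, and let $P_Q=\delta_\varepsilon$. Take $\Y=\VV=\{0,1\}$, $Y=\mathbf 1\{X=0\}$, $\ell(y,v)=|y-v|$ and the single hypothesis $h\equiv0$. Each $\ell_h^y$ is constant, hence $1$-Lipschitz. We have $R(h)=\frac12$, $\hat R(h)=0$ and $\dK(P_X,P_Q)=\varepsilon/2$, and the Rademacher complexity is zero. Thus \eqref{eq:iid} fails for $\dK$ when $m$ is large.
\end{example}

We now allow the queries to depend on the past.

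\begin{definition}[Query algorithm]\label{def:alg}
The sample $D_m$ is produced by a \emph{query algorithm} if it is adapted to a filtration $(\G_t)_{t=0}^m$ and the conditional law of $Z_t$ given $\G_{t-1}$ is $Q_tP_{Y|X}$, where $Q_t$ is a $\G_{t-1}$-measurable random distribution on $\X$. We set
\[
\bar Q:=\frac1m\sum_{t=1}^mQ_t,\qquad \hat Q:=\frac1m\sum_{t=1}^m\delta_{X_t}.
\]
\end{definition}

The definition only requires that each label be a fresh draw from $P_{Y|X_t}$. It covers pool-based, stream-based and synthesized queries, chosen singly or in batches. For a deterministic algorithm $\bar Q=\hat Q$. Since all spaces are Borel, the conditional laws and Radon--Nikodym derivatives below have jointly measurable versions. When a proof makes an auxiliary random choice in round $t$, it uses a new independent uniform variable, which is adjoined to the filtration from time $t$ on. This preserves Definition~\ref{def:alg}.

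We use the Azuma--Hoeffding inequality in the following form. If $(\zeta_t)$ is adapted and, given $\G_{t-1}$, the variable $\zeta_t$ has nonpositive mean and lies in an interval of length one, then
\begin{equation}\label{eq:AH}
\PP\Bigl(\sum_{t=1}^m\zeta_t>\sqrt{mu/2}\Bigr)\le e^{-u}\qquad(u>0).
\end{equation}
Theorem~\ref{thm:gen} also relies on the following result of Bednorz--Lata\l a and Talagrand.

\begin{lemma}\label{lem:BL}
There is a universal $C_0$ with the following property. Let $T\subset\mathbb R^m$ be bounded and nonempty, and let $r:=\E\sup_{v\in T}\sum_t\sigma_tv_t$. Then one can write each $v\in T$ as $v=v'+v''$ and find successively finer partitions $\mathcal P_0,\mathcal P_1,\dots$ of $T$ with $|\mathcal P_k|\le2^{2^k}$, such that for all $v\in T$,
\[
\|v''\|_1\le C_0r,\qquad \sum_{k\ge0}2^{k/2}\,\mathrm{diam}_k(v)\le C_0r .
\]
Here $\mathrm{diam}_k(v)$ is the Euclidean diameter of $\{w':w\text{ lies in the same cell of }\mathcal P_k\text{ as }v\}$.
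\end{lemma}
\begin{proof}
By \cite[Theorem~1.1]{BL} there is a decomposition in which the norms $\|v''\|_1$ and the Gaussian width of $\{v':v\in T\}$ are at most $Cr$. Apply the majorizing measure theorem \cite[Theorem~2.4.1]{Tal} to the latter set and pull the partitions back to $T$.
\end{proof}

The next lemma is our main tool. It compares an adaptive sample with an i.i.d.\ sample under a constraint on the \emph{sum} of the conditional laws. We add a point $\partial$, standing for a discarded observation, and set $f_h(\partial):=0$.

\begin{lemma}[Poisson comparison]\label{lem:poisson}
Let $\xi_1,\dots,\xi_m$ be adapted with values in $(\X\times\Y)\cup\{\partial\}$. Suppose that the conditional law of $\xi_t$ given $\G_{t-1}$, restricted to $\X\times\Y$, is $A_tP_{Y|X}$. Suppose also that $\sum_tA_t\le k\mu$ almost surely, for a fixed distribution $\mu$ and a fixed integer $k\ge1$. Then, with probability at least $1-\delta$,
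\[
\sup_{h\in\HH}\sum_{t=1}^m\bigl(A_tg_h-f_h(\xi_t)\bigr)\le\kappa k\Rad_k(\mu)+\frac{\kappa\sqrt k}{4}+\sqrt{\frac{m\log(1/\delta)}2}.
\]
\end{lemma}
\begin{proof}
For a finite measure $B$ on $\X$, let $S_B(h):=\sum_i\sigma_if_h(W_i)$, where the $W_i$ are the points of a Poisson process with intensity $BP_{Y|X}$ and the signs are independent. The process $S_B$ is centered, and $S_{A+B}$ has the law of the sum of independent copies of $S_A$ and $S_B$. For bounded $v:\HH\to\mathbb R$ define
\[
V(v,B):=\E\sup_h\bigl(v(h)+\kappa S_B(h)\bigr).
\]

\emph{Step 1: one round.} Let $A$ have mass at most one, and let $\xi$ have law $AP_{Y|X}+(1-A(\X))\delta_\partial$. Take i.i.d.\ variables $W_1=\xi,W_2,\dots,W_1',W_2',\dots$, and take independent Poisson variables $N,N'$ of mean $\frac12$. Since $f_h(\partial)=0$, we can realize $S_A$ as
\[
S_A(h)=\sum_{i\le N'}f_h(W_i')-\sum_{i\le N}f_h(W_i).
\]
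The variable $\xi$ occurs in this sum exactly when $N\ge1$, which has probability $1/\kappa$. Hence
\[
\E[\kappa S_A(h)\mid\xi]=Ag_h-f_h(\xi).
\]
Add an independent copy of $\kappa S_B$ and apply Jensen's inequality conditionally on $\xi$ and $S_B$. This gives
\begin{equation}\label{eq:onestep}
\E\,V\bigl(h\mapsto v(h)+Ag_h-f_h(\xi),\,B\bigr)\le V(v,A+B).
\end{equation}

\emph{Step 2: all rounds.} Put
\[
M_t(h):=\sum_{s\le t}\bigl(A_sg_h-f_h(\xi_s)\bigr),\qquad B_t:=k\mu-\sum_{s\le t}A_s,\qquad V_t:=V(M_t,B_t).
\]
The measure $B_t$ is nonnegative and $\G_{t-1}$-measurable, and $A_t+B_t=B_{t-1}$. So \eqref{eq:onestep} gives $\E[V_t\mid\G_{t-1}]\le V_{t-1}$. Given $\G_{t-1}$, the variable $V_t$ depends only on $\xi_t$. Changing $\xi_t$ changes each $M_t(h)$, and therefore $V_t$, by at most one. Moreover $\sup_hM_m(h)\le V_m$, since the Poisson sums are centered. By \eqref{eq:AH}, with probability at least $1-\delta$,
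\[
\sup_hM_m(h)\le V_0+\sqrt{m\log(1/\delta)/2}.
\]

\emph{Step 3: the initial value.} Let $r(j):=j\Rad_j(\mu)$ and $r(0):=0$. Then $V_0=\kappa\,\E\,r(N_k)$, where $N_k$ is Poisson with mean $k$. We have $r(j)\le r(j+1)$ by Jensen's inequality, and $r(j+1)\le r(j)+\frac12$ because $\sigma f_h\le\max(\sigma,0)$. Therefore
\[
\E\,r(N_k)\le r(k)+\tfrac12\E(N_k-k)_+=r(k)+\tfrac14\E|N_k-k|\le r(k)+\tfrac14\sqrt k.\qedhere
\]
\end{proof}

For the Kantorovich metric we will move the queries so that their total law is dominated by a multiple of $P_X$. An optimal coupling of $\bar Q$ and $P_X$ cannot be used, because it depends on future labels. We use greedy online transportation instead. With capacities enlarged by a factor $g\ge3$, the greedy rule is known to be $g/(g-2)$-competitive~\cite{Car,AAP}. We need a version for measures with $g=4$, and give a short proof.

\begin{lemma}[Online transport]\label{lem:greedy}
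Let $\X$ be bounded and $\eta>0$. For every query algorithm there are $\G_{t-1}$-measurable distributions $\tau_t$ on $\X^2$, with first marginal $Q_t$ and second marginal $A_t$, such that on every run
\[
\sum_{t=1}^mA_t\le4mP_X,\qquad \frac1m\sum_{t=1}^m\int\|x-x'\|_2\,d\tau_t\le2\dK(P_X,\bar Q)+6\eta .
\]
\end{lemma}
\begin{proof}
Partition $\X$ into finitely many nonempty Borel cells $E_j$ of diameter at most $\eta$, and pick $w_j\in E_j$. Give $E_j$ the capacity $4mP_X(E_j)$. In round $t$, go through the indices $i$ in order and distribute the mass $Q_t(E_i)$ among the cells. Always fill a cell that has free capacity and whose point $w_j$ is nearest to $w_i$, breaking ties by index. Let $p_t(i,j)$ be the mass sent from $i$ to $j$, and set
\[
\tau_t:=\sum_{i,j:\,p_t(i,j)>0}p_t(i,j)\;Q_t(\cdot\mid E_i)\otimes P_X(\cdot\mid E_j).
\]
The capacities ensure that $\sum_tA_t\le4mP_X$.

Some cells still have free capacity after round $m$. Let $u(x)$ be the distance from $x$ to the set of their points $w_j$. The function $u$ is bounded and $1$-Lipschitz. If $p_t(i,j)>0$, the greedy rule gives $\|w_i-w_j\|_2\le u(w_i)$, and so $u(w_j)\le2u(w_i)$. Put $U:=\sum_i\bar Q(E_i)u(w_i)$ and $U':=\sum_jP_X(E_j)u(w_j)$. Every cell with $u(w_j)>0$ is full, so
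\[
4mU'=\sum_{t,i,j}p_t(i,j)u(w_j)\le2\sum_{t,i,j}p_t(i,j)u(w_i)=2mU .
\]
On the other hand, $U-U'\le\bar Qu-P_Xu+2\eta\le\dK(P_X,\bar Q)+2\eta$. Hence $U\le2\dK(P_X,\bar Q)+4\eta$. The average transport cost is at most $U+2\eta$.
\end{proof}

\section{ERM in Active Learning with Adaptive Queries}

\subsection{Bounding the True Risk}\label{sec:bounds}
The first result involves a reference distribution $\nu$, which may be any distribution fixed in advance.

\begin{theorem}[ERM principle for adaptive queries]\label{thm:TV}
Let $g_h\in\mathcal R_\F$ for all $h\in\HH$, and let $\nu$ be a distribution on $\X$. For every query algorithm, with probability at least $1-\delta$, all $h\in\HH$ satisfy
\begin{equation}\label{eq:TVnu}
R(h)\le\hat R(h)+d_\F(P_X,\nu)+\tfrac12\dTV(\nu,\bar Q)+\kappa\Rad_m(\nu)+\sqrt{\frac{\log(3/\delta)}m}.
\end{equation}
In particular, with no assumption on $g_h$, with probability at least $1-\delta$, all $h\in\HH$ satisfy
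\begin{equation}\label{eq:TV}
R(h)\le\hat R(h)+\tfrac12\dTV(P_X,\bar Q)+\kappa\Rad_m(P_X)+\sqrt{\frac{\log(3/\delta)}m}.
\end{equation}
\end{theorem}
\begin{proof}
We keep queries only until they have used up the budget $m\nu$. Define
\[
A_t:=\Bigl(\sum_{s\le t}Q_s\Bigr)\wedge m\nu-\Bigl(\sum_{s<t}Q_s\Bigr)\wedge m\nu .
\]
Then $A_t$ is $\G_{t-1}$-measurable, $0\le A_t\le Q_t$, and $\sum_tA_t=m(\bar Q\wedge\nu)\le m\nu$. Set $\xi_t:=Z_t$ with probability $\frac{dA_t}{dQ_t}(X_t)$, and $\xi_t:=\partial$ otherwise. Lemma~\ref{lem:poisson} applies with $\mu=\nu$ and $k=m$. Since the loss is nonnegative, on the event of that lemma all $h$ satisfy
\[
\hat R(h)\ge\frac1m\sum_tf_h(\xi_t)\ge(\bar Q\wedge\nu)g_h-\kappa\Rad_m(\nu)-\frac{\kappa/4+\sqrt{\log(1/\delta)/2}}{\sqrt m}.
\]
The square of the last numerator is at most $\kappa^2/8+\log(1/\delta)\le\log(3/\delta)$. Because $0\le g_h\le1$,
\[
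(\bar Q\wedge\nu)g_h\ge\nu g_h-\tfrac12\dTV(\nu,\bar Q)\ge R(h)-d_\F(P_X,\nu)-\tfrac12\dTV(\nu,\bar Q).
\]
This proves \eqref{eq:TVnu}. For \eqref{eq:TV} take $\nu=P_X$ and $\F=\{g_h:h\in\HH\}$.
\end{proof}

\begin{remark}
For i.i.d.\ queries and $\nu=P_Q$ the total variation term in \eqref{eq:TVnu} vanishes. In that case the expected and empirical Rademacher complexities differ by a confidence term, by McDiarmid's inequality. We thus recover Theorem~\ref{thm:iid} for every generator, with $\kappa$ in place of $2$. Theorem~\ref{thm:optTV} shows that this increase is unavoidable for general query algorithms.

Comparing a sum of independent terms with its Poissonization is classical and goes back to Le Cam; see \cite[Chapter~3.5]{vdVW}. A potential that simulates the future at random is the random playout of~\cite{RSS}, which was combined with Poissonization for smoothed adversaries in~\cite{HHSY}. The new feature of Lemma~\ref{lem:poisson} is that the intensity of the simulated future is the \emph{unspent budget} $B_t$. This is why no single query needs to be constrained.
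\end{remark}

To illustrate the theorem, let $P_X$ be nonatomic. Suppose that in each round the algorithm uses the past labels to select a region of mass $1/m$, disjoint from the earlier regions, and queries a random point of it. Then $\bar Q=P_X$, and \eqref{eq:TV} gives the passive rate for every hypothesis class. Each $Q_t$ has density $m$ on its region, so the coupling of~\cite{HRS} would compare this sample with about $m^2\log m$ independent points. Theorem~\ref{thm:TV} compares it with $m$ points.

The total variation term is uninformative when $\bar Q$ and $P_X$ are singular, as they are for deterministic queries and nonatomic $P_X$. We therefore turn to the Kantorovich metric. By Example~\ref{ex}, this requires a condition on the labels.

\begin{definition}[Regular labels]
The labels are \emph{$L$-regular} if there is a Markov kernel $(x,x')\mapsto\gamma_{x,x'}$ such that $\gamma_{x,x'}$ is a coupling of $P_{Y|x}$ and $P_{Y|x'}$ and
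\[
\int\sup_h|f_h(x',y)-f_h(x',y')|\,\gamma_{x,x'}(dy,dy')\le L\|x-x'\|_2\qquad\text{for all }x,x'\in\X.
\]
\end{definition}

\begin{theorem}[Kantorovich metric]\label{thm:K}
Let $\X$ be bounded, let every $\ell_h^y$ be $1$-Lipschitz, and let the labels be $L$-regular. For every query algorithm, with probability at least $1-\delta$, all $h\in\HH$ satisfy
\[
R(h)\le\hat R(h)+5(1+L)\,\dK(P_X,\bar Q)+4\kappa\Rad_m(P_X)+2\sqrt{\frac{\log(5/\delta)}m}.
\]
The same statement holds with $\hat Q$ in place of $\bar Q$.
\end{theorem}
\begin{proof}
Write $d:=\dK(P_X,\bar Q)$. The assumptions give
\begin{equation}\label{eq:lip}
\int\sup_h|f_h(x,y)-f_h(x',y')|\,d\gamma_{x,x'}\le(1+L)\|x-x'\|_2 .
\end{equation}
In particular $g_h$ is $(1+L)$-Lipschitz, and so $R(h)\le\bar Qg_h+(1+L)d$.

Fix $\eta>0$ and take $\tau_t$ and $A_t$ from Lemma~\ref{lem:greedy}. Under $\tau_t(dx,dx')\gamma_{x,x'}(dy,dy')$ the pair $(x,y)$ has law $Q_tP_{Y|X}$, and $(x',y')$ has law $A_tP_{Y|X}$. After $Z_t$ is observed, draw $\xi_t$ from the conditional law of $(x',y')$ given $(x,y)=Z_t$. Put
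\[
e_t:=\sup_h|f_h(Z_t)-f_h(\xi_t)|\in[0,1],\qquad \bar e_t:=\E[e_t\mid\G_{t-1}].
\]
Then $|Q_tg_h-A_tg_h|\le\bar e_t$ for all $h$, and hence
\[
m\bigl(\bar Qg_h-\hat R(h)\bigr)\le\sum_t\bigl(A_tg_h-f_h(\xi_t)\bigr)+\sum_t(e_t-\bar e_t)+2\sum_t\bar e_t .
\]
Bound the first sum by Lemma~\ref{lem:poisson} with $\mu=P_X$ and $k=4m$, and the second by \eqref{eq:AH}, each with failure probability $\delta/2$. By \eqref{eq:lip} and Lemma~\ref{lem:greedy}, $\sum_t\bar e_t\le m(1+L)(2d+6\eta)$. Altogether,
\[
R(h)-\hat R(h)\le(1+L)(5d+12\eta)+4\kappa\Rad_{4m}(P_X)+\frac{\kappa/2+\sqrt{2\log(2/\delta)}}{\sqrt m}.
\]
Splitting an i.i.d.\ sample into four blocks shows that $\Rad_{4m}\le\Rad_m$. The square of the last numerator is at most $\kappa^2/2+4\log(2/\delta)$, which is strictly less than $4\log(5/\delta)$. The slack absorbs $12(1+L)\eta$ if $\eta$ was chosen small enough.

For the last statement, adjoin $X_t$ to $\G_{t-1}$ for every $t$. Definition~\ref{def:alg} then holds with $Q_t=\delta_{X_t}$.
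\end{proof}

Our third bound uses neither $\dTV$ nor $\dK$. Like \eqref{eq:iid}, it evaluates the complexity on the queried points themselves.

\begin{theorem}[General generators]\label{thm:gen}
Let $m\ge16$, let $g_h\in\mathcal R_\F$ for all $h\in\HH$, and let $\ell(y,\cdot)$ be $1$-Lipschitz for all $y$. Let $\nu$ be a distribution on $\X$, for instance $P_X$. For every query algorithm, with probability at least $1-\delta$, all $h\in\HH$ satisfy
\[
R(h)\le\hat R(h)+d_\F(P_X,\hat Q)+C\Lambda_m\bigl(d_\HH(\nu,\hat Q)+\Rad(\HH\circ D_m)\bigr)+C\sqrt{\frac{\log(3/\delta)}m}.
\]
\end{theorem}
\begin{proof}
Put $M(h):=\sum_t(g_h(X_t)-f_h(Z_t))$, $\Delta:=m\,d_\HH(\nu,\hat Q)$ and $r:=m\Rad(\HH\circ D_m)$. Since $R(h)-\hat R(h)\le d_\F(P_X,\hat Q)+M(h)/m$, it suffices to bound $\sup_hM(h)$. We chain along approximations that are fixed before the run, and afterwards use the realized sample to bound their cost.

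\emph{Step 1: increments.} For $\lambda>0$ let $\psi_\lambda(v):=\lambda^{-1}\log\cosh(\lambda v)$. This function is $1$-Lipschitz, and
\[
|v|-\frac1\lambda\le\psi_\lambda(v)\le\frac{\lambda v^2}2,\qquad
\psi_\lambda(v)=\int_{\mathbb R}\bigl(|v-s|-|s|\bigr)\,\tfrac12\psi_\lambda''(s)\,ds .
\]
The identity holds because both sides have second derivative $\psi_\lambda''$ and vanish at $0$ together with their first derivatives. As $\frac12\psi_\lambda''$ is a probability density, it follows that
\begin{equation}\label{eq:transfer}
m\,\bigl|\nu\psi_\lambda(h-h')-\hat Q\psi_\lambda(h-h')\bigr|\le\Delta\qquad\text{for all }h,h',\lambda.
\end{equation}
For $u>0$ define the nonrandom quantity
\[
\rho_u(h,h'):=\inf_{\lambda>0}\Bigl(\frac u\lambda+m\,\nu\psi_\lambda(h-h')\Bigr).
\]
We claim that for fixed $h,h'$ the inequality
\begin{equation}\label{eq:incr}
M(h)-M(h')\le2\rho_u(h,h')+2\Delta
\end{equation}
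holds with probability at least $1-e^{-u}$, and that it always holds if $u\ge m$.

Given $\G_{t-1}$ and $X_t$, the $t$-th term $\zeta_t$ of $M(h)-M(h')$ is centered, and $|\zeta_t|\le2|h-h'|(X_t)$. By convexity, the conditional expectation of $e^{\lambda\zeta_t/2}$ is at most $\cosh(\lambda(h-h')(X_t))$. Thus
\[
\E\exp\Bigl(\tfrac\lambda2\bigl(M(h)-M(h')\bigr)-\lambda m\,\hat Q\psi_\lambda(h-h')\Bigr)\le1 .
\]
By Markov's inequality and \eqref{eq:transfer}, $M(h)-M(h')-2\Delta$ exceeds $2(u/\lambda+m\,\nu\psi_\lambda(h-h'))$ with probability at most $e^{-u}$. Letting these nonrandom thresholds decrease to their infimum proves the first part of the claim. If $u\ge m$, the lower bound on $\psi_\lambda$ gives $\rho_u(h,h')\ge m\,\nu|h-h'|$. The second part then follows from
\[
M(h)-M(h')\le2m\,\hat Q|h-h'|\le2m\,\nu|h-h'|+2\Delta.
\]

\emph{Step 2: chaining.} Let $q:=\lceil\log_2\log m\rceil$ and $J:=\lceil(\log_2m)/q\rceil$. Then $J\le2\Lambda_m$ and $2^{q/2}\le2\Lambda_m$. Let $k_0$ be the least integer with $2^{k_0}\ge\log(3/\delta)$. Set $k_j:=k_0+jq$ and $u_j:=3\cdot2^{k_j}$, so that $u_0\le6\log(3/\delta)$ and $u_J\ge m$.

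A \emph{chain} is a sequence of maps $\pi_0,\dots,\pi_J:\HH\to\HH$ such that $\pi_J$ is the identity and $|\pi_j(\HH)|\le2^{2^{k_j}}$ for $j<J$. Define
\[
\Gamma:=\inf_{\text{chains}}\ \sup_h\sum_{j=1}^J\rho_{u_j}(\pi_jh,\pi_{j-1}h).
\]
This number is finite and nonrandom. Fix a chain whose value is at most $\Gamma+1$.

For $1\le j<J$, apply \eqref{eq:incr} with $u=u_j$ to the at most $4^{2^{k_j}}$ pairs $(\pi_jh,\pi_{j-1}h)$. For $j=J$, inequality \eqref{eq:incr} always holds. Apply \eqref{eq:AH} with $u=u_0$ to each $M(\pi_0h)$. The total failure probability is at most
\[
\sum_{j=0}^{J-1}(4e^{-3})^{2^{k_j}}\le\sum_{j\ge0}e^{-2^{k_j}}\le\sum_{j\ge0}(\delta/3)^{2^j}\le\delta .
\]
Outside the failure event, summing along the chain gives
\begin{equation}\label{eq:chain}
\sup_hM(h)\le\sqrt{3m\log(3/\delta)}+2(\Gamma+1)+2J\Delta .
\end{equation}

\emph{Step 3: every realized sample bounds $\Gamma$.} Fix an outcome of the run. Apply Lemma~\ref{lem:BL} to the vectors $(h(X_t))_{t\le m}$, and regard its partitions as partitions of $\HH$. For $j<J$ let $\tilde\pi_jh$ be a fixed representative of the cell of $h$ in $\mathcal P_{k_j}$, and let $\tilde\pi_Jh:=h$. This is a chain. Both $\tilde\pi_jh$ and $\tilde\pi_{j-1}h$ lie in the cell of $h$ in $\mathcal P_{k_{j-1}}$. From $\psi_\lambda(a+b)\le\lambda a^2/2+|b|$ and \eqref{eq:transfer} we get
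\[
m\,\nu\psi_\lambda(\tilde\pi_jh-\tilde\pi_{j-1}h)\le\tfrac\lambda2\,\mathrm{diam}_{k_{j-1}}(h)^2+2C_0r+\Delta .
\]
Optimizing over $\lambda$ yields
\[
\rho_{u_j}(\tilde\pi_jh,\tilde\pi_{j-1}h)\le\sqrt{2u_j}\,\mathrm{diam}_{k_{j-1}}(h)+2C_0r+\Delta .
\]
Since $\sqrt{2u_j}=\sqrt6\,2^{q/2}2^{k_{j-1}/2}$, Lemma~\ref{lem:BL} gives
\[
\Gamma\le\sqrt6\,2^{q/2}C_0r+J(2C_0r+\Delta)\le C\Lambda_m(r+\Delta).
\]
This holds for every outcome, so we may insert it in \eqref{eq:chain}. Dividing by $m$ completes the proof.
\end{proof}

\begin{remark}
The outlook of~\cite{MSI} asks for bounds that use empirical estimates of the IPM. Theorems~\ref{thm:K} and~\ref{thm:gen} provide such bounds, since $\hat Q$ is observed. In pool-based AL one may condition on the unlabeled pool and take $\nu$ to be its empirical distribution. Then $d_\F(P_X,\hat Q)\le d_\F(P_X,\nu)+d_\F(\nu,\hat Q)$. The first term does not depend on the algorithm, and every other term in Theorem~\ref{thm:gen} is a function of the observed data.
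\end{remark}

These results justify a practice that \eqref{eq:iid} does not cover. A learner may pursue informative points by any rule and assess representativeness only at the end, on the run that actually took place.

\subsection{Mapping Learning Settings to the Adaptive Bounds}\label{sec:settings}
We first consider classes of $1$-Lipschitz hypotheses. They include two examples from~\cite{MSI}: affine functions with $\|w\|_2\le1$, and the scores of ReLU networks whose layers have spectral norms with product at most one. Clipping the output to an interval $\VV$ preserves the Lipschitz constant.

\begin{theorem}[Lipschitz hypothesis classes]\label{thm:lipclass}
Let $\X$ be bounded and let every $h\in\HH$ be $1$-Lipschitz. The bound of Theorem~\ref{thm:K} holds in each of the following settings.
\begin{itemize}
\item[(a)] Regression with $\Y=\VV=[-\frac12,\frac12]$ and $\ell_1(y,v)=|y-v|$, provided that $\dK(P_{Y|x},P_{Y|x'})\le L\|x-x'\|_2$ for all $x,x'$.
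\item[(b)] Classification with $\Y=\{-1,1\}$, $\VV=[-1,1]$ and the normalized hinge loss $\ell_H(y,v)=\frac12\max(0,1-yv)$, provided that $x\mapsto P_{Y|x}(\{1\})$ is $L$-Lipschitz.
\end{itemize}
\end{theorem}
\begin{proof}
Both losses are $1$-Lipschitz in $v$, so every $\ell_h^y$ is $1$-Lipschitz. Let $\gamma_{x,x'}$ be the law of the pair $(Y,Y')$ obtained by evaluating the quantile functions of $P_{Y|x}$ and $P_{Y|x'}$ at the same uniform variable. In (a), replacing $Y$ by $Y'$ changes the loss by at most $|Y-Y'|$, and $\E|Y-Y'|=\dK(P_{Y|x},P_{Y|x'})$. In (b), it changes the loss by at most $\mathbf 1\{Y\ne Y'\}$, and $\PP(Y\ne Y')=|P_{Y|x}(\{1\})-P_{Y|x'}(\{1\})|$. In both cases the labels are $L$-regular.
\end{proof}

Next we consider classes closed under $(h,h')\mapsto(h-h')/2$, such as norm balls of linear or kernel models. For these, the hypothesis $\ell_h^y\in\F$ of~\cite{MSI} controls $d_\HH$, so a single IPM suffices.

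\begin{theorem}[Symmetric convex classes]\label{thm:sym}
Let $m\ge16$, $\Y=\VV=[-\frac12,\frac12]$ and $\ell=\ell_1$. Assume that $(h-h')/2\in\HH$, $\ell_h^y\in\F$ and $g_h\in\mathcal R_\F$ for all $h,h'\in\HH$ and $y\in\Y$. For every query algorithm, with probability at least $1-\delta$, all $h\in\HH$ satisfy
\[
R(h)\le\hat R(h)+C\Lambda_m\bigl(d_\F(P_X,\hat Q)+\Rad(\HH\circ D_m)\bigr)+C\sqrt{\frac{\log(3/\delta)}m}.
\]
\end{theorem}
\begin{proof}
For $|s|\le1$ we have $|h-h'-s|=2\,\ell^{s/2}_{(h-h')/2}$. For $|s|>1$ this function differs by a constant from the one with $s$ replaced by $\operatorname{sign}(s)$. Hence $d_\HH\le2d_\F$, and Theorem~\ref{thm:gen} applies with $\nu=P_X$.
\end{proof}

Finally, binary classifiers of VC dimension $d\ge1$ with the zero-one loss satisfy $\Rad_m(P_X)\le C\sqrt{d/m}$; see \cite[Chapters~2.6 and~2.14]{vdVW}. For arbitrary label noise and any query algorithm, \eqref{eq:TV} then gives
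\[
R(h)\le\hat R(h)+\tfrac12\dTV(P_X,\bar Q)+C\sqrt{\frac{d+\log(1/\delta)}m},
\]
with no logarithmic factor in $m$. Table~\ref{tab} collects these cases.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\toprule
$\HH$ & $\ell$ & Condition & IPM term & Factor on $\Rad$\\
\midrule
arbitrary & any & none & $\frac12\dTV$ & $\kappa$\\
$1$-Lipschitz & $\ell_1$ & $P_{Y|x}$ is $L$-Lipschitz in $\dK$ & $5(1+L)\dK$ & $4\kappa$\\
$1$-Lipschitz & $\ell_H$ & $P_{Y|x}(\{1\})$ is $L$-Lipschitz & $5(1+L)\dK$ & $4\kappa$\\
arbitrary & $1$-Lipschitz & $g_h\in\mathcal R_\F$ & $d_\F+C\Lambda_md_\HH$ & $C\Lambda_m$\\
symmetric convex & $\ell_1$ & $\ell_h^y\in\F$, $g_h\in\mathcal R_\F$ & $C\Lambda_md_\F$ & $C\Lambda_m$\\
\bottomrule
\end{tabular}
\caption{Bounds valid for every query algorithm and losses in $[0,1]$. The first three rows use $\bar Q$ and $\Rad_m(P_X)$, and the last two use $\hat Q$ and $\Rad(\HH\circ D_m)$. The Kantorovich rows assume that $\X$ is bounded.}
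\label{tab}
\end{table}

\section{Conclusion and Outlook}
The ERM principle for AL does not need independent queries. For the two metrics studied in~\cite{MSI}, it holds for all query algorithms with the passive Rademacher complexity, up to constant factors. For total variation we determined the best constants. With the weaker discrepancy $d_\HH$ and the empirical complexity, the price of adaptivity is of exact order $\log m/\log\log m$.

Two questions remain. We do not know the best constants in Theorem~\ref{thm:K}, and in particular whether $5$ can be replaced by $1$. We also do not know whether the expected complexity in Theorems~\ref{thm:TV} and~\ref{thm:K} can be replaced by the empirical complexity of the adaptive sample at the cost of a constant factor.

\begin{thebibliography}{99}
\bibitem{WY} Z. Wang and J. Ye. Querying discriminative and representative samples for batch mode active learning. \emph{ACM Trans. Knowl. Discov. Data} \textbf{9} (2015).
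\bibitem{Shui} C. Shui, F. Zhou, C. Gagn\'e and B. Wang. Deep active learning: unified and principled method for query and training. \emph{AISTATS} (2020).
\bibitem{MSI} V. Menden, Y. Saleh and A. Iske. Bounds on the generalization error in active learning. arXiv:2409.09078 (2024).
\bibitem{MNG} J. Machnio, M. Nielsen and M. Mehdipour Ghazi. A mechanism-driven theory of phase transitions in active learning. arXiv:2607.00144 (2026).
\bibitem{BDL} A. Beygelzimer, S. Dasgupta and J. Langford. Importance weighted active learning. \emph{ICML} (2009).
\bibitem{FGR} S. Farquhar, Y. Gal and T. Rainforth. On statistical bias in active learning: how and when to fix it. \emph{ICLR} (2021).
\bibitem{FF} F. Futami and M. Fujisawa. Information-theoretic generalization bounds for sequential decision making. arXiv:2605.12190 (2026).
\bibitem{VKL} T. Viering, J. Krijthe and M. Loog. Nuclear discrepancy for single-shot batch active learning. \emph{Mach. Learn.} \textbf{108} (2019).
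\bibitem{dM} A. de Mathelin, F. Deheeger, M. Mougeot and N. Vayatis. Discrepancy-based active learning for domain adaptation. \emph{ICLR} (2022).
\bibitem{RB} J. Rodemann and J. Bailie. Generalization bounds and stopping rules for learning with adaptively selected data. arXiv:2505.07367 (2025).
\bibitem{RST} A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields} \textbf{161}, 111--153 (2015).
\bibitem{KM} V. Kuznetsov and M. Mohri. Learning theory and algorithms for forecasting non-stationary time series. \emph{NIPS} (2015).
\bibitem{HRS} N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. \emph{J. ACM} \textbf{71} (2024).
\bibitem{BDGR} A. Block, Y. Dagan, N. Golowich and A. Rakhlin. Smoothed online learning is as easy as statistical learning. \emph{COLT} (2022).
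\bibitem{BP} A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. \emph{COLT} (2023).
\bibitem{BSR} M. Blanchard, A. Shetty and A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585 (2026).
\bibitem{Mul} A. M\"uller. Integral probability metrics and their generating classes of functions. \emph{Adv. Appl. Probab.} \textbf{29}, 429--443 (1997).
\bibitem{MMR} Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. \emph{COLT} (2009).
\bibitem{SSBD} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press (2014).
\bibitem{BL} W. Bednorz and R. Lata\l a. On the boundedness of Bernoulli processes. \emph{Ann. of Math.} \textbf{180}, 1167--1203 (2014).
\bibitem{Tal} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer (2014).
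\bibitem{Car} I. Caragiannis, A. Filos-Ratsikas, S. K. S. Frederiksen, K. A. Hansen and Z. Tan. Truthful facility assignment with resource augmentation: an exact analysis of serial dictatorship. arXiv:1602.08023 (2016).
\bibitem{AAP} S. Arndt, J. Ascher and K. Pruhs. Resource augmentation analysis of the greedy algorithm for the online transportation problem. arXiv:2307.08832 (2023).
\bibitem{vdVW} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer (1996).
\bibitem{RSS} A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. \emph{NIPS} (2012).
\bibitem{HHSY} N. Haghtalab, Y. Han, A. Shetty and K. Yang. Oracle-efficient online learning for smoothed adversaries. \emph{NeurIPS} (2022).
\end{thebibliography}

\appendix
\section{Optimality of the Bounds}\label{app:opt}

We first show that both leading constants in \eqref{eq:TV} are best possible.

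\begin{theorem}[Optimal constants]\label{thm:optTV}
Let $\alpha,\beta\ge0$ and $\varepsilon_m\to0$. Suppose that for every $m$, every learning problem and every query algorithm, with probability at least $\frac12$, all $h\in\HH$ satisfy
\[
R(h)\le\hat R(h)+\alpha\,\dTV(P_X,\bar Q)+\beta\Rad_m(P_X)+\varepsilon_m .
\]
Then $\alpha\ge\frac12$ and $\beta\ge\kappa$.
\end{theorem}
\begin{proof}
In Example~\ref{ex} we have $R(h)-\hat R(h)=\frac12$, $\dTV(P_X,\bar Q)=1$ and $\Rad_m(P_X)=0$. Hence $\alpha\ge\frac12$.

For the second claim, let $P_X$ be uniform on $\{1,\dots,m\}\times\{1,\dots,N\}$ with $N>m$. Let $Y\equiv0$ and $\ell(y,v)=|y-v|$. For $\theta\in\{1,\dots,N\}^m$ put $h_\theta(t,j):=\mathbf 1\{j\ne\theta_t\}$. Let $Q_t$ be uniform on row $t$, so that $\bar Q=P_X$. Every hypothesis has true risk $1-1/N$, and on every run one of them has empirical risk zero.

With $W_1,\dots,W_m$ i.i.d.\ from $P_X$,
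\[
\Rad_m(P_X)=\frac1m\sum_{t=1}^m\E\max_{j\le N}\Bigl(-\sum_{i:\,W_i=(t,j)}\sigma_i\Bigr).
\]
As $N\to\infty$, the $W_i$ are distinct with probability tending to one. In that case the maximum is $1$ if row $t$ contains a point with a negative sign, and $0$ otherwise. So $\Rad_m(P_X)\to1-(1-\frac1{2m})^m$, and therefore
\[
1\le\beta\Bigl(1-\bigl(1-\tfrac1{2m}\bigr)^m\Bigr)+\varepsilon_m .
\]
Letting $m\to\infty$ gives $\beta\ge\kappa$.
\end{proof}

Next we show that the factor $\Lambda_m$ in Theorem~\ref{thm:gen} cannot be replaced by one of smaller order.

\begin{theorem}[Optimal order]\label{thm:optgen}
There is $c>0$ such that for infinitely many $m$ there are a finite learning problem with a $1$-Lipschitz loss and a deterministic query algorithm with the following properties. The generator $\F$ consisting of all $g_h$ and all $\ell_h^y$ satisfies $d_\F(P_X,\hat Q)=0$, and with probability at least $\frac34$,
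\[
\sup_h\bigl(R(h)-\hat R(h)\bigr)\ge c\,\Lambda_m\bigl(d_\HH(P_X,\hat Q)+\Rad(\HH\circ D_m)+m^{-1/2}\bigr).
\]
\end{theorem}
\begin{proof}
The algorithm will fit the label noise on $J$ scales, while the discrepancy and the Rademacher complexity each detect only one scale at a time.

\emph{Parameters.} For an integer $J\ge2$ put $b:=J^2$, $a:=b^J$, $k_j:=ab^j$ for $1\le j\le J$, and $m:=4\sum_jk_j$. Then $4a^2\le m\le6a^2$. In particular $\sqrt m\le3a$ and $\Lambda_m\le CJ$.

Hypotheses are indexed by $\theta=(\theta_1,\dots,\theta_J)$ with $\theta_j\in\{-1,1\}^{k_j}$. The number $N_j$ of prefixes $\theta_{<j}=(\theta_1,\dots,\theta_{j-1})$ satisfies
\[
\log N_j\le\frac{k_j\log2}{b-1}\le\frac{k_j}{J^2}.
\]
Assign to each such prefix $w$ a codeword $z_w\in\{-1,1\}^{k_j}$ so that $|\langle z_w,z_{w'}\rangle|\le2k_j/J$ whenever $w\ne w'$. Such codewords exist: for a random assignment, each of the fewer than $N_j^2/2$ pairs fails with probability at most $2e^{-2k_j/J^2}$, by Hoeffding's inequality.

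\emph{The learning problem.} The domain is a disjoint union of blocks. At level $j$ there are one reference block and one block $E_w$ for each prefix $w=\theta_{<j}$, each with $4k_j$ points. On a block of level $j$, the vector of values of $h_\theta$ is
\[
\begin{cases}
b^{-j}(\theta_j,-\theta_j,\theta_j,-\theta_j)&\text{on }E_{\theta_{<j}},\\
b^{-j}(z,z,-z,-z)\ \text{ with }z=z_{\theta_{<j}}&\text{on every other block of level }j.
\end{cases}
\]
Both kinds of vector sum to zero, and any vector of the first kind is orthogonal to any vector of the second kind. Let $P_X$ be uniform on the $m$ points of the reference blocks. The labels are uniform on $\{-1,1\}$ at every point, and $\ell(y,v)=(1-yv)/2$ for $v\in[-1,1]$. Thus $g_h\equiv\frac12$.

\emph{The algorithm.} For $j=1,\dots,J$, query all points of $E_{\theta^*_{<j}}$. Write their labels as $(y_j^1,y_j^2,y_j^3,y_j^4)$ with $y_j^i\in\{-1,1\}^{k_j}$, and set $\theta_j^*:=y_j^1$. Every hypothesis has the same distribution under $\hat Q$ as under $P_X$, so $d_\F(P_X,\hat Q)=0$.

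\emph{The gap.} We have
\[
\sum_tY_th_{\theta^*}(X_t)=Ja+\sum_jb^{-j}\langle y_j^1,-y_j^2+y_j^3-y_j^4\rangle .
\]
The last sum is centered and has variance $3\sum_jb^{-2j}k_j\le a$. By Chebyshev's inequality, with probability at least $1-4/(J^2a)\ge\frac34$,
\begin{equation}\label{eq:gap}
R(h_{\theta^*})-\hat R(h_{\theta^*})\ge\frac{Ja}{4m}.
\end{equation}

\emph{The discrepancy.} Let $\theta$ and $\theta'$ first differ at level $i$. On a block of level $j$, the function $h_\theta-h_{\theta'}$ takes values in $\{0,\pm2b^{-j}\}$ and sums to zero. If it is nonzero at $H$ points of the block, then
\[
\sum_{x\in\text{block}}\bigl(|h_\theta(x)-h_{\theta'}(x)-s|-|s|\bigr)=H\,(2b^{-j}-|s|)_+ .
\]
We compare $H$ on the reference block and on the queried block of level $j$.
\begin{itemize}
\item For $j<i$, both values are zero.
\item For $j=i$, they differ by at most $4k_i$.
\item For $j>i$, the reference block has $H=2k_j-2\langle z_{\theta_{<j}},z_{\theta'_{<j}}\rangle$. The queried block has the same value, unless one of the two prefixes equals $\theta^*_{<j}$. In that case $H=2k_j$ by orthogonality. So the values differ by at most $4k_j/J$.
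\end{itemize}
Multiplying by $2b^{-j}$ and summing over $j$ gives $m\,d_\HH(P_X,\hat Q)\le16a$.

\emph{The complexity.} Fix a run. On the queried block of level $j$, list the vector of $h_{\theta^*}$ together with the $N_j-1$ vectors of the second kind that belong to prefixes other than $\theta^*_{<j}$. The restriction of any $h_\theta$ to this block is on the list, except at the first level where $\theta$ differs from $\theta^*$. At that level it is within $\ell_1$-distance $8a$ of a listed vector. The listed vectors have Euclidean norm $2b^{-j}\sqrt{k_j}$. The maximum of $N$ Rademacher sums with coefficient norms at most $\varrho$ has mean at most $\varrho\sqrt{2\log N}$ (Massart's lemma, \cite[Lemma~26.8]{SSBD}). Hence
\[
m\Rad(\HH\circ D_m)\le8a+\sum_{j=1}^J2b^{-j}\sqrt{k_j}\sqrt{2\log N_j}\le8a+\sqrt8\,a\le11a .
\]

Altogether, $d_\HH(P_X,\hat Q)+\Rad(\HH\circ D_m)+m^{-1/2}\le30a/m$ on every run. Comparing this with \eqref{eq:gap} and using $\Lambda_m\le CJ$ proves the theorem.
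\end{proof}

\end{document}
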